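# A phase diagram for the regularization weight in the non-local gradient infinity Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinity Laplacian method of Gan, Liu, Li and Shi interpolates labels on $n$ points by minimizing the maximum of the squared non-local gradient plus $\alpha$ times its sum. Its continuum theory concerns $\alpha$ of order $1/n$. We find the large-data limit for larger weights. We assume uniform samples of a bounded $C^2$ domain of dimension $d\ge3$, a fixed finite label set, and a bandwidth $s\to0$ with $k=ns^d\gg\log n$. When $\alpha n\to\infty$, the minimizer flattens to a constant, and its rescaled deviation approaches the solution of a Poisson equation with sources at the labels. We identify the constant and the sources. As $\alpha$ grows, the constant is first the $\ell^d$-mean of the labels, then their midrange, and finally their arithmetic mean. If the extreme label values are repeated, as in classification, the limit becomes random at $\alpha\asymp k^{-1/2}$. For $k^{-1/2}\ll\alpha\ll1$, only two randomly selected labels act as sources.

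## 1 Introduction

Let $\Omega_n$ be a cloud of $n$ points in $\mathbb R^d$, and let a function $g$ be known on a small subset $\mathcal O$. Graph-based interpolation extends $g$ by minimizing an energy built from weights $w_{xy}$. The graph Laplacian (GL) method [15] uses the Dirichlet energy. With few labels, its minimizer is nearly constant apart from spikes [7, 11, 14]. The weighted non-local Laplacian (WNLL) [13] has the same defect [6], whereas Lipschitz learning has a non-degenerate limit [12].

Gan, Liu, Li and Shi [9] proposed the infinity Laplacian (IL) method. For the exponent $p=2$, which is the case their algorithm solves, it reads

$$
\min_{u=g\text{ on }\mathcal O}\ \Big\{\max_{x}\sum_y w_{xy}(u(x)-u(y))^2+\alpha\sum_{x}\sum_y w_{xy}(u(x)-u(y))^2\Big\}.\tag{1}
$$

They study the $\Gamma$-limit of the first term and relate (1) to the functional $\|\nabla u\|_\infty^2+\lambda\|\nabla u\|_2^2$, with $\lambda=\alpha n$ fixed. The second term is added to make the minimizer unique. In a computation, however, one chooses $\alpha$, and any fixed $\alpha>0$ sends $\lambda$ to infinity. We therefore ask: **what does IL compute when $\alpha\gg1/n$?**

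One might expect a direct passage to GL. In fact several other methods lie in between. We consider uniform samples of a bounded $C^2$ domain $\Omega$ with $d\ge3$, fixed labels, and a bandwidth $s\to0$ for which the degree scale $k=ns^d$ satisfies $k\gg\log n$. We prove that the minimizer has the expansion

$$
u_n=c_n+\varepsilon_n\Big(\sigma^{-2}\sum_{a\in\mathcal O}q_{n,a}G(\cdot,a)+o_{L^1}(1)\Big).
$$

Here $c_n$ is the mean of $u_n$, the amplitude $\varepsilon_n\to0$ is explicit, $\sigma$ depends only on the kernel, and $G$ is the Neumann Green function. The limits $c_*$ of $c_n$ and $q$ of $q_n$ are as follows.

| Weight | Background $c_*$ | Sources $q_a$, up to a positive factor |
|---|---|---|
| $1/n\ll\alpha\ll1/k$ | minimizes $\sum_a\lvert g_a-c\rvert^d$ | $\lvert g_a-c_*\rvert^{d-2}(g_a-c_*)$ |
| $\alpha k\to\beta\in(0,\infty)$ | given by a non-local cell problem | given by the same problem |
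| $1/k\ll\alpha\ll k^{-1/2}$ | midrange of $g$ | spread evenly over the largest labels, and over the smallest |
| $\alpha\sqrt k\to\gamma\in(0,\infty)$ | midrange | Gaussian vectors projected onto simplices |
| $k^{-1/2}\ll\alpha\ll1$ | midrange | one random largest and one random smallest label |
| $\alpha\to\alpha_\infty\in(0,\infty)$ | minimizes $\lVert g-c\rVert_\infty^2+2\alpha_\infty\lVert g-c\rVert_2^2$ | $g_a-c_*$, with extra weight on at most two labels |
| $\alpha\gg1$ | mean of $g$ | $g_a-c_*$ |

The dependence on $\alpha$ is not monotone. For $d=3$ and label values $0,0,0,1$, the background moves from $1/(1+\sqrt3)$ up to $1/2$ and then down to $1/4$.

The maximum in (1) acts as a common bound on the slopes of all spikes. A wide spike of height $h$ and bounded slope costs Dirichlet energy proportional to $|h|^d$, which explains the first row. Once spikes shrink to single points, the maximum sees only the tallest. Ties are then decided by a competition between degree fluctuations, of size $k^{-1/2}$, and the response of neighbouring points, of size $1/(\alpha k)$.

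The closest earlier work is on Poisson learning. Calder, Cook, Thorpe and Slepčev [4] argued heuristically that centered GL solves a Poisson equation with degree-weighted sources, which corresponds to our last row. Bungert, Calder, Mihailescu, Houssou and Yuan [2] proved convergence rates for the linear graph Poisson equation with prescribed sources, for $s\gg(\log n/n)^\kappa$ with $\kappa\approx1/(3d)$. In (1), both the sources and the effective edge weights depend on the solution. To our knowledge, the other rows of the table are new. Describing small obstacles by a capacity goes back to Cioranescu and Murat [8].

Section 2 collects the tools. Section 3 states the main theorems, identifies the background and proves the expansion. Section 4 treats tied labels, and Section 5 concludes. Two auxiliary variational problems are studied in the appendix.

## 2 Preliminaries

The following assumptions hold throughout.

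- **(A1)** $d\ge3$, and $\Omega\subset\mathbb R^d$ is a bounded connected $C^2$ domain of volume one.
- **(A2)** $\mathcal O\subset\Omega$ is a fixed set of $m$ points, and $g\in\mathbb R^{\mathcal O}$ is not constant. The cloud $\Omega_n$ consists of $\mathcal O$ and the first $n-m$ terms of an i.i.d. uniform sequence in $\Omega$.
- **(A3)** $\eta:[0,\infty)\to[0,\infty)$ is continuous, non-increasing and zero on $[1,\infty)$. We write $\eta(z)=\eta(|z|)$, assume $\int_{\mathbb R^d}\eta=1$, and put $\sigma^2=\int\eta(z)z_1^2\,dz$.
- **(A4)** $s=s_n\to0$, and $k=ns^d$ satisfies $k/\log n\to\infty$.

Condition (A4) is the bandwidth condition of [9]. Constants $C$ do not depend on $n$, and statements are for $n$ large. We fix $r_1>0$ such that the balls $B(a,4r_1)$, $a\in\mathcal O$, are disjoint and lie in $\Omega$. By (A1), $|\Omega\cap B(x,r)|\ge r^d/C$ for $x\in\Omega$ and $r\le1$.

Put $\eta_{xy}=\eta((x-y)/s)$ and $\deg(x)=k^{-1}\sum_y\eta_{xy}$. Define

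$$
E(u,\varphi)(x)=\frac1{ks^2}\sum_{y\in\Omega_n}\eta_{xy}(u(y)-u(x))(\varphi(y)-\varphi(x)),\qquad D(u,\varphi)=\frac1n\sum_xE(u,\varphi)(x),
$$

with $E(u)=E(u,u)$ and $D(u)=D(u,u)$. For $\alpha=\alpha_n>0$ and $\lambda=\alpha n$, the objective in (1) is

$$
J_n(u)=\max_xE(u)(x)+\lambda D(u).
$$

The factor $1/(ks^2)$ in the weights affects neither $\alpha$ nor the minimizer.

### 2.1 Transportation map

We use a transportation map with a slightly perturbed density, as in [5]. Let $\theta=(\log n/k)^{1/(d+3)}$, so that $\theta\to0$.

**Lemma 1.** *Almost surely, for all large $n$ there are measurable maps $T_n:\Omega\to\Omega_n$ and $\rho_n:\Omega\to\mathbb R$ such that, for all $f:\Omega_n\to\mathbb R$,*

$$
|T_nx-x|\le\theta s/2,\qquad|\rho_n-1|\le\theta,\qquad\frac1n\sum_xf(x)=\int_\Omega\rho_n\,f\circ T_n.
$$

*Proof.* Partition $\Omega$ into the Voronoi cells of a maximal $\theta s/4$-separated set. Each cell $A$ has diameter at most $\theta s/2$ and volume at least $(\theta s)^d/C$. By Chernoff's inequality, every cell contains $(1\pm\theta)n|A|$ points of $\Omega_n$, except with probability $2n\exp(-\theta^{d+2}k/C)$. This is summable in $n$.

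Split each cell into pieces of equal volume, one for each of its points. Let $T_n$ send each piece to its point, and let $\rho_n=\#(\Omega_n\cap A)/(n|A|)$ on $A$. ∎

We work on this event, so all arguments before Section 4 are deterministic. Write $\hat f=f\circ T_n$ and $\bar f=n^{-1}\sum_xf(x)$. Lemma 1 gives $1/C\le\deg\le C$. By uniform continuity of $\eta$,

$$
\frac1k\sum_y\eta_{xy}f(y)=\int\eta(z)\hat f(x+sz)\,dz+o(\|f\|_\infty),\tag{2}
$$

uniformly over $x\in\Omega_n$ with $\operatorname{dist}(x,\partial\Omega)>2s$.

Let $\eta^\theta(z)=\eta(|z|+\theta)$. Suppose that $\operatorname{dist}(x,\partial\Omega)>s$, $x'\in\Omega_n$ and $|x'-x|\le\theta s/2$. Monotonicity of $\eta$ gives

$$
(1-\theta)\int\eta^\theta(z)\big(\hat f(x+sz)-f(x')\big)^2dz\le s^2E(f)(x').\tag{3}
$$

We use this with $x'=T_nx$ and with $x'=x\in\mathcal O$.

### 2.2 Sobolev inequality

Let $2^*=2d/(d-2)$ and $D_r(f)=(nk)^{-1}\sum_{x,y}\eta_{xy}|(f(y)-f(x))/s|^r$. Thus $D_2=D$.

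**Lemma 2.** *For every $f:\Omega_n\to\mathbb R$ there is a smooth $\tilde f$ on $\Omega$ such that*

$$
\|\nabla\tilde f\|_r+s^{-1}\|\hat f-\tilde f\|_r\le CD_r(f)^{1/r}\qquad(1\le r\le2),\tag{4}
$$

$$
\|\tilde f-\bar f\|_{2^*}+\|\hat f-\bar f\|_2\le CD(f)^{1/2},\tag{5}
$$

$$
\frac1k\sum_y\eta_{xy}(f(y)-\bar f)^2\le Cs^{2-d}D(f)\qquad(x\in\Omega_n).\tag{6}
$$

*Proof.* Choose $r_0>0$ with $\eta(2r_0)>0$, and $0\le\zeta\in C_c^\infty(B(0,r_0))$ with $\zeta(0)>0$. Let $\tilde f(x)$ be the average of $\hat f$ over $\Omega$ with weight $\zeta((x-\cdot)/s)$. Then

$$
s|\nabla\tilde f(x)|+|\tilde f(x)-\hat f(x)|\le Cs^{-d}\int_{\Omega\cap B(x,r_0s)}|\hat f(y)-\hat f(x)|\,dy.
$$

In this integral $\eta_{T_nx,T_ny}\ge\eta(2r_0)$, so Jensen's inequality gives (4). The Sobolev–Poincaré inequality for $\tilde f$ then gives (5).

The left side of (6) is at most $Cs^{-d}\int_{\Omega\cap B(x,2s)}(\hat f-\bar f)^2$. By Hölder's inequality this integral is at most $Cs^2\|\tilde f-\bar f\|_{2^*}^2+2\|\hat f-\tilde f\|_2^2$, and (6) follows. ∎

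### 2.3 Optimality conditions

For $h\in\mathbb R^{\mathcal O}$ let $V_n(h)=\min\{J_n(u):u=h\text{ on }\mathcal O\}$. By (5), $D$ is positive definite on functions vanishing on $\mathcal O$. Hence the minimizer $u_n$ for the labels $g$ exists and is unique. Truncation shows that $\min g\le u_n\le\max g$. Put $c_n=\bar u_n$.

**Lemma 3.** *There are a probability vector $\nu$ on $\Omega_n$, supported where $E(u_n)$ is maximal, and $Q\in\mathbb R^{\mathcal O}$ such that*

$$
\sum_x(\nu_x+\alpha)E(u_n,\varphi)(x)=\sum_{a\in\mathcal O}Q_a\varphi(a)\qquad\text{for all }\varphi.\tag{7}
$$

*Moreover $\sum_aQ_a=0$, $Q\cdot g=V_n(g)$, and*

$$
V_n(h)\ge V_n(g)+2Q\cdot(h-g)\qquad\text{for all }h.\tag{8}
$$

*Proof.* The subdifferential of a finite maximum of smooth convex functions is the convex hull of the active gradients. So for a suitable $\nu$, the left side of (7) vanishes whenever $\varphi=0$ on $\mathcal O$. This defines $Q$. The choices $\varphi=1$ and $\varphi=u_n$ give the two identities. For (8), use $J_n(u)\ge\sum_x(\nu_x+\alpha)E(u)(x)$ and expand the right side around $u_n$. ∎

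We fix any measurable choice of $(\nu,Q)$.

## 3 Theoretical Analysis

Every deterministic sequence $\alpha_n$ with $\lambda=\alpha n\to\infty$ has a subsequence in one of the following regimes. To each we attach an energy scale $\Lambda_n$ and a norm $N$ on $\mathbb R^{\mathcal O}$.

**Regime I:** $\alpha n\to\infty$ and $\alpha k\to0$. With $\omega_d$ the volume of the unit ball, put $\Lambda_n=\lambda^{2/d}$ and

$$
N(h)^2=\sigma^2\frac d{d-2}\Big(\frac{(d-2)\kappa_d}2\Big)^{2/d}\|h\|_d^2,\qquad\kappa_d=2\omega_d\Big(\frac{d-2}{d-1}\Big)^{d-1}.
$$

**Regime II:** $\alpha k\to\beta\in(0,\infty)$. For $v:\mathbb R^d\to\mathbb R$ let $e(v)(z)=\int\eta(y)(v(z+y)-v(z))^2dy$. Put $\Lambda_n=s^{-2}$ and $N(h)^2=\inf_{v_a\in C_c(\mathbb R^d)}\mathcal J(h,v)$, where

$$
\mathcal J(h,v)=\max_{a\in\mathcal O}\max\Big\{\|e(v_a)\|_\infty,\ \int\eta\,(h_a-v_a)^2\Big\}+\beta\sum_{a\in\mathcal O}\int e(v_a).
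$$

**Regime III:** $\alpha k\to\infty$ and $\alpha/(1+\alpha)\to\mu\in[0,1]$. Put $\Lambda_n=(1+\alpha)s^{-2}$ and

$$
N(h)^2=(1-\mu)\|h\|_\infty^2+2\mu\|h\|_2^2.
$$

In each regime $c\mapsto N(g-c)$ has a unique minimizer $c_*$. For Regime II this is Proposition 2 in the appendix. Define

$$
q_n=Q/\Lambda_n,\qquad\varepsilon_n=\Lambda_n/\lambda.
$$

In all regimes $\Lambda_n\to\infty$ and $\varepsilon_n\to0$. Let $\mathcal O_+$ and $\mathcal O_-$ be the sets where $g$ is largest and smallest. Let $G(\cdot,a)$ be the mean-zero solution of $-\Delta G=\delta_a-1$ in $\Omega$ with Neumann boundary conditions.

**Theorem 1 (Background and sources).** *Assume (A1)–(A4) and one of Regimes I–III. Almost surely,*

$$
c_n\to c_*,\qquad V_n(g)/\Lambda_n\to N(g-c_*)^2.
$$

*The sequence $q_n$ is bounded, and each limit point $q$ satisfies*

$$
\sum_aq_a=0,\qquad q\cdot g>0,\qquad2q\in\partial(N^2)(g-c_*).
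$$

*These conditions determine $q$ in Regimes I and II. They do so in Regime III if $\mu=1$ or $|\mathcal O_+|=|\mathcal O_-|=1$.*

**Theorem 2 (Poisson correction).** *Under the same assumptions, almost surely,*

$$
\Big\|\frac{u_n\circ T_n-c_n}{\varepsilon_n}-\frac1{\sigma^2}\sum_aq_{n,a}G(\cdot,a)\Big\|_{L^1(\Omega)}\to0.
$$

It remains to find the sources when extreme labels are tied. Let $\eta^{*j}$ be the $j$-fold convolution of $\eta$, and put

$$
\tau^2=\int\eta^2,\qquad K=\frac12\sum_{j\ge2}\eta^{*j}(0).
$$

The series converges because $d\ge3$; see the proof of Lemma 7.

**Theorem 3 (Selection among tied labels).** *Assume (A1)–(A4) and Regime III.*

*(a) Suppose $\alpha\sqrt k\to\gamma\in[0,\infty)$. Let $(\xi_a)$ be independent standard Gaussians. Let $\pi^\pm$ be the Euclidean projection of $(\gamma\tau\xi_a/K)_{a\in\mathcal O_\pm}$ onto the probability simplex on $\mathcal O_\pm$, extended by zero. Then, in law,*

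$$
q_n\to\frac{\max g-\min g}4\,(\pi^+-\pi^-).
$$

*(b) Suppose $\alpha\sqrt k\to\infty$ and $\mu<1$. Let $a_\pm$ be a point of largest degree in $\mathcal O_\pm$. The law of $(a_+,a_-)$ tends to the uniform law on $\mathcal O_+\times\mathcal O_-$. For every $a\in\mathcal O$, in probability,*

$$
q_{n,a}-\Big[(1-\mu)\big(p_+\mathbf 1_{a=a_+}+p_-\mathbf 1_{a=a_-}\big)+2\mu\Big](g_a-c_*)\to0.
$$

*Here $p_\pm\ge0$ are the unique numbers with $p_++p_-=1$ for which the subtracted terms sum to zero over $a$. If $\mu=0$, then $p_\pm=1/2$.*

In particular, if $|\mathcal O_+|,|\mathcal O_-|\ge2$, then IL with any fixed $\alpha>0$ has a random limit for its rescaled correction.

**Proof outline.** In Sections 3.1–3.3 we prove, regime by regime, the two inequalities

$$
\limsup V_n(h)/\Lambda_n\le N(h)^2\qquad\text{for every }h,\tag{U}
$$

$$
\liminf V_n(g)/\Lambda_n\ge N(g-c)^2\qquad\text{along any subsequence with }c_n\to c.\tag{L}
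$$

Section 3.4 deduces Theorem 1 by convexity. Section 3.5 passes to the limit in (7) and proves Theorem 2. Theorem 3 needs one more term in the expansion near a label, and is proved in Section 4.

### 3.1 Wide spikes

**Lemma 4.** *(U) and (L) hold in Regime I.*

*Proof.* Let $\ell=\lambda^{-1/d}$. Then $\Lambda_n=\ell^{-2}$, $\ell\to0$ and $s/\ell\to0$. Minimizing in $L$ shows that

$$
N(h)^2=\sigma^2\inf_{L>0}\big(L^2+\kappa_dL^{2-d}\|h\|_d^d\big).\tag{9}
$$

For (U), take $\phi_a\in C_c^1(\mathbb R^d)$ with $\phi_a(0)=h_a$, and put $u(x)=\sum_a\phi_a((x-a)/\ell)$. The function $E(u)$ vanishes outside balls of radius $C\ell$ around the labels. In the ball around $a$, (2) gives

$$
\ell^2E(u)(x)=\sigma^2|\nabla\phi_a((x-a)/\ell)|^2+o(1)
$$

uniformly. Hence

$$
\ell^2J_n(u)\to\sigma^2\Big(\max_a\|\nabla\phi_a\|_\infty^2+\sum_a\int|\nabla\phi_a|^2\Big).
$$

Proposition 1 in the appendix and (9) now give (U).

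For (L), pass to a further subsequence that realizes the lower limit and along which $\ell^2\max E(u_n)\to\sigma^2L^2$. By (U), $L<\infty$ and $D(u_n)\le C\ell^{d-2}\to0$. We smooth with a kernel of the type used in [3]:

$$
\sigma_\theta^2=\int\eta^\theta(z)z_1^2\,dz,\qquad\chi(z)=\sigma_\theta^{-2}\int_{|z|}^\infty t\,\eta(t+\theta)\,dt.
$$

It satisfies $\nabla\chi=-\sigma_\theta^{-2}z\eta^\theta$, $\int\chi=1$ and $\chi\le C\eta^\theta$. On the balls $B(a,r_1)$ put $U(x)=\int\chi(z)\hat u_n(x+sz)\,dz$. Then

$$
\nabla U(x)=\frac1{s\sigma_\theta^2}\int z\,\eta^\theta(z)\big(\hat u_n(x+sz)-\hat u_n(x)\big)dz.
$$

Apply Cauchy–Schwarz in the direction of $\nabla U(x)$, and Jensen's inequality to $U(a)-g_a$. By (3),

$$
(1-\theta)\sigma_\theta^2|\nabla U(x)|^2\le E(u_n)(T_nx),\qquad|U(a)-g_a|^2\le Cs^2E(u_n)(a)\to0.\tag{10}
$$

Let $f_a(r)$ be the mean of $U$ on the sphere $\partial B(a,r)$. By (5), $\|U-c_n\|_{L^2(B(a,r_1))}\to0$. So there are radii $r_n\in(r_1/2,r_1)$, depending on $a$, with $f_a(r_n)\to c$.

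Put $\psi_a(r)=\ell|f_a'(\ell r)|\mathbf 1_{\ell r<r_n}$. By (10), $\psi_a\le L+o(1)$ and $\int_0^\infty\psi_a\ge|g_a-c|-o(1)$. Moreover,

$$
\sigma^2\sum_ad\omega_d\int_0^\infty\psi_a^2r^{d-1}dr\le(1+o(1))\,\ell^2\lambda D(u_n).
$$

Proposition 1 therefore gives, for every $L'>L$,

$$
\liminf\ell^2V_n(g)\ge\sigma^2\big(L^2+\kappa_dL'^{\,2-d}\|g-c\|_d^d\big).
$$

The left side is finite and $g-c\ne0$, so $L>0$. Let $L'\downarrow L$ and use (9). ∎

**Remark.** The threshold $\alpha n\to\infty$ for flattening is sharp. If $\alpha n$ is bounded, a smooth competitor shows that $\max E(u_n)\le C$. By (10), $U$ is then uniformly Lipschitz near the labels, and $U(a)\to g_a$. So $\hat u_n$ stays at positive $L^1$ distance from the constants.

### 3.2 Spikes at the scale of the bandwidth

**Lemma 5.** *(U) and (L) hold in Regime II.*

*Proof.* Given $v_a\in C_c(\mathbb R^d)$, put $u=h$ on $\mathcal O$ and $u(x)=\sum_av_a((x-a)/s)$ elsewhere. Then $E(u)$ vanishes outside balls of radius $Cs$ around the labels. By (2), uniformly over unlabeled $x$ in the ball around $a$,

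$$
s^2E(u)(x)=e(v_a)((x-a)/s)+o(1),\qquad s^2E(u)(a)=\int\eta\,(h_a-v_a)^2+o(1).
$$

Since $\lambda s^d\to\beta$, we get $s^2J_n(u)\to\mathcal J(h,v)$. This proves (U).

For (L), pass to a subsequence realizing the lower limit. We may assume that $s^2\max E(u_n)\to L^2$, and that the bounded functions $\hat u_n(a+s\,\cdot)-c_n$ converge locally weakly-$*$ to $v_a\in L^\infty(\mathbb R^d)$. By (U), $s^{2-d}D(u_n)\le C$. Rescaling (4) and (5) therefore shows that $v_a\in L^2+L^{2^*}$.

Inequality (3) remains true with $\eta^{\theta_0}$ in place of $\eta^\theta$, for fixed $\theta_0>0$ and large $n$. For a bounded set $A$, the functional

$$
v\mapsto\int_A\int\eta^{\theta_0}(y)(v(z+y)-v(z))^2\,dy\,dz
$$

is convex and continuous on $L^2_{\rm loc}$, hence weakly lower semicontinuous. The same holds for $v\mapsto\int\eta^{\theta_0}v^2$. Letting $n\to\infty$ and then $\theta_0\downarrow0$, we obtain

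$$
e(v_a)\le L^2\ \text{a.e.},\qquad\int\eta\,(g_a-c-v_a)^2\le L^2,\qquad\beta\sum_a\int e(v_a)\le\liminf s^2\lambda D(u_n).
$$

Thus $\mathcal J(g-c,v)\le\liminf s^2V_n(g)$.

It remains to approximate $v_a$ by elements of $C_c$. Mollification gives a continuous function that vanishes at infinity, since $v_a\in L^2+L^{2^*}$. Composition with $t\mapsto\operatorname{sgn}(t)(|t|-\epsilon)_+$ then gives compact support. Neither operation increases $\|e(\cdot)\|_\infty$ or $\int e(\cdot)$, and the approximations converge in $L^2_{\rm loc}$. Hence $N(g-c)^2\le\mathcal J(g-c,v)$. ∎

### 3.3 Single-point spikes

In Regime III put $\delta=(1+\alpha)/(\alpha k)$. Then $1/k\le\delta\to0$ and $\varepsilon_n=\delta s^{d-2}$. Let $c_n'$ be the mean of $u_n$ over the unlabeled points, so that $c_n'-c_n=O(1/n)$. Write

$$
u_n=c_n'+\varphi+\sum_ab_a\mathbf 1_a,\qquad b_a=g_a-c_n',\qquad M_a=\frac1k\sum_y\eta_{ay}\varphi(y).
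$$

Here $\varphi=0$ on $\mathcal O$ and $\bar\varphi=0$.

**Lemma 6.** *In Regime III, $\|\varphi\|_\infty^2+s^{2-d}D(\varphi)\le C\delta^2$, and $\nu$ is supported on $\mathcal O$. Moreover,*

$$
s^2E(u_n)(a)=\deg(a)b_a^2-2b_aM_a+O(\delta^2+1/k),\tag{11}
$$

$$
q_{n,a}=\frac{\nu_a+2\alpha}{1+\alpha}\,b_a+o(1),\tag{12}
$$

*and (U) and (L) hold.*

*Proof.* Testing (7) with $\varphi$ gives

$$
s^2\sum_x(\nu_x+\alpha)E(\varphi)(x)=\frac1k\sum_ab_a\sum_y\eta_{ay}(\nu_a+\nu_y+2\alpha)\varphi(y).
$$

Let $X^2=s^{2-d}D(\varphi)$. The left side is at least $\alpha kX^2$. By (6), the boundedness of $\varphi$ and $\sum\nu_y=1$, the right side is at most $C(1+\alpha)X+C/k$. Hence $X^2\le C\delta X+C\delta^2$, and so $X\le C\delta$.

For an unlabeled point $x$, test (7) with $\mathbf 1_x$. This gives

$$
(\nu_x+2\alpha)\Big(\deg(x)\varphi(x)-\frac1k\sum_y\eta_{xy}\varphi(y)-\frac1k\sum_a\eta_{xa}b_a\Big)=\frac1k\sum_y\eta_{xy}\nu_y\big(u_n(y)-u_n(x)\big).\tag{13}
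$$

The right side is $O(1/k)$. With (6) we get $|\varphi(x)|\le C(1/(\alpha k)+X+1/k)\le C\delta$.

It follows that $s^2E(u_n)\le C(\delta^2+1/k)\to0$ on the unlabeled points, and expanding the square gives (11). Now $\deg(a)\to1$, $M_a=O(\delta)$ and $\max_a|b_a|\ge(\max g-\min g)/2$. So $E(u_n)$ can be maximal only on $\mathcal O$. Testing (7) with $\mathbf 1_a$ then gives (12).

Each edge at a label also appears in the energy of its other endpoint. Therefore

$$
J_n(u_n)\ge\max_aE(u_n)(a)+2\alpha\sum_aE(u_n)(a),
$$

and (11) gives (L). For (U), take $u=h$ on $\mathcal O$ and $u=0$ elsewhere. Then $s^2J_n(u)=\|h\|_\infty^2+2\alpha\|h\|_2^2+o(1+\alpha)$. ∎

Thus in Regime III the IL minimizer solves a WNLL-type problem exactly: the energy at a label $a$ receives the relative weight $1+\nu_a/\alpha$.

### 3.4 Convergence of the background and the sources

*Proof of Theorem 1.* The sequence $c_n$ is bounded, and $V_n$ is invariant under adding constants. If $c_n\to c$ along a subsequence, then (L) and (U) give $N(g-c)\le N(g-c')$ for every $c'$. So $c=c_*$, and $V_n(g)/\Lambda_n\to N(g-c_*)^2$.

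Since $\sum_aq_{n,a}=0$, inequality (8) reads

$$
2q_n\cdot\big(h-(g-c_*)\big)\le\big(V_n(h)-V_n(g)\big)/\Lambda_n.
$$

The choices $h=g-c_*\pm\mathbf 1_a$ and (U) show that $q_n$ is bounded. Passing to the limit for general $h$ gives $2q\in\partial(N^2)(g-c_*)$. Also $q\cdot g=\lim V_n(g)/\Lambda_n>0$.

The function $N^2$ is differentiable in Regime I, in Regime II by Proposition 2, and in Regime III when $\mu=1$. In Regime III with $\mu<1$, the subgradient condition implies

$$
q_a=\big((1-\mu)\nu^*_a+2\mu\big)(g_a-c_*)
$$

for a probability vector $\nu^*$ on $\mathcal O_+\cup\mathcal O_-$. The equation $\sum q_a=0$ determines the two masses $\nu^*(\mathcal O_\pm)$. This determines $q$ when both sets are singletons. ∎

### 3.5 The Poisson equation

We use the truncation method for equations with measure data [1]. It tolerates the unknown weights $\nu$ because they are non-negative.

*Proof of Theorem 2.* Let $w_n=(u_n-c_n)/\varepsilon_n$. Dividing (7) by $\Lambda_n$ gives, for every test function $\phi$,

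$$
\frac1{\Lambda_n}\sum_x\nu_xE(u_n,\phi)(x)+D(w_n,\phi)=\sum_aq_{n,a}\phi(a).\tag{14}
$$

It suffices to start from any subsequence with $q_n\to q$, and to find a further subsequence along which $\hat w_n\to\sigma^{-2}\sum_aq_aG(\cdot,a)$ in $L^1$.

*Step 1: removing the tips of the spikes.* We have $|w_n|\le Cs^{2-d}$ on the unlabeled points. In Regimes I and II this holds because $1/\varepsilon_n\le Cs^{2-d}$, and in Regime III it follows from Lemma 6. On $\mathcal O$ we have $|w_n|\le C/\varepsilon_n\le Cns^2$.

Let $f_n$ be $w_n$ minus one of its medians, and let $S_t$ denote truncation to $[-t,t]$. Choose $t_*=Cs^{2-d}$ so that $f_n^0=S_{t_*}f_n$ equals $f_n$ off $\mathcal O$. Then

$$
\|\hat f_n-\hat f_n^0\|_1\le Cs^2,\qquad D_1(f_n-f_n^0)\le Cs.\tag{15}
$$

*Step 2: compactness.* Test (14) with $S_tf_n$. This is a non-decreasing function of $u_n$, so the first term is non-negative. Hence

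$$
D(S_tf_n)\le D(w_n,S_tf_n)\le Ct.
$$

Zero is a median of $S_tf_n$, so by (5) its mean is $O(\sqrt t)$. By (4) and (5), $S_t\hat f_n$ is then the sum of a function of $L^{2^*}$ norm at most $C\sqrt t$ and one of $L^2$ norm at most $Cs\sqrt t$. Chebyshev's inequality gives

$$
|\{|\hat f_n|\ge t\}|\le Ct^{-d/(d-2)}+Cs^2/t.
$$

For $t\le t_*$ the first term dominates the second up to a constant. So $|\{|\hat f_n^0|\ge t\}|\le Ct^{-d/(d-2)}$ for all $t>0$.

Give the pair $(x,y)$ mass $\eta_{xy}/(nk)$. Separate the pairs according to whether $|f_n^0|\ge t$ at an endpoint. This shows that the mass of $\{|f_n^0(x)-f_n^0(y)|>sR\}$ is at most

$$
Ct^{-d/(d-2)}+Ct/R^2.
$$

The choice $t=R^{(d-2)/(d-1)}$ gives the bound $CR^{-d/(d-1)}$.

Fix $1<r<d/(d-1)$. We have shown that $D_r(f_n^0)$ and $\|\hat f_n^0\|_r$ are bounded. By (4) and Rellich's theorem, a subsequence of $\hat f_n^0$ converges in $L^r$ to some $f\in W^{1,r}(\Omega)$. By (15) and $\bar w_n=0$, we get $\hat w_n\to w:=f-\int f$ in $L^1$.

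*Step 3: the limit equation.* Let $\phi\in C_c^1(\mathbb R^d)$. Then $E(\phi)\le C$ and $E(u_n)\le C\Lambda_n$, so the first term of (14) is $O(\Lambda_n^{-1/2})$. By (15), $D(w_n,\phi)=D(f_n^0,\phi)+O(s)$.

For $x\in\Omega$, $|z|<2$ and $y=x+sz\in\Omega$, put

$$
H_n=\rho_n(x)\rho_n(y)\,\eta_{T_nx,T_ny},\qquad Z_n=\frac{\hat f_n^0(y)-\hat f_n^0(x)}s,\qquad\Phi_n=\frac{\phi(T_ny)-\phi(T_nx)}s.
$$

Set all three to zero when $y\notin\Omega$. Then $D(f_n^0,\phi)=\iint H_nZ_n\Phi_n\,dz\,dx$.

The functions $H_n^{1/r}Z_n$ are bounded in $L^r$, since the $r$-th power of their norm is $D_r(f_n^0)$. The functions $H_n^{1-1/r}\Phi_n$ converge boundedly and pointwise to $\eta(z)^{1-1/r}z\cdot\nabla\phi(x)$.

On compact subsets of $\Omega\times\{\eta>0\}$, $H_n\to\eta$ uniformly. There $Z_n$ is bounded in $L^r$ and converges in distributions to $z\cdot\nabla w$. So every weak limit of $H_n^{1/r}Z_n$ equals $\eta^{1/r}z\cdot\nabla w$ on $\{\eta>0\}$. Passing to the limit in (14) gives

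$$
\sigma^2\int_\Omega\nabla w\cdot\nabla\phi=\sum_aq_a\phi(a).
$$

*Step 4: uniqueness.* The difference $w'=w-\sigma^{-2}\sum_aq_aG(\cdot,a)$ lies in $W^{1,r}$, has mean zero, and satisfies $\int\nabla w'\cdot\nabla\phi=0$ for all such $\phi$. For $F\in C_c^\infty(\Omega)$, the Neumann solution of $-\Delta\phi=F-\int F$ lies in $W^{2,t}(\Omega)$ for every finite $t$ [10, Chapter 2]. It therefore extends to an element of $C_c^1(\mathbb R^d)$. Integration by parts gives $\int w'F=0$, so $w'=0$. ∎

## 4 Selection Among Tied Labels

We keep the notation of Section 3.3. The next lemma computes how far a label pulls its neighbours towards its own value.

**Lemma 7.** *In Regime III with $\alpha\to0$, almost surely $\alpha kM_a=K\nu_ab_a+o(1)$ for every $a\in\mathcal O$.*

*Proof.* Let $\psi_n(z)=\alpha k\,\hat\varphi(a+sz)$. By Lemma 6 these functions are uniformly bounded. Take any subsequence along which $\nu_ab_a\to\varrho$ and $\psi_n\to\psi$ locally weakly-$*$. Lemma 6, (4) and (5) show that $\psi\in L^2+L^{2^*}$.

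Multiply (13) by $k$, and use (2) and the fact that $\nu$ is supported on $\mathcal O$. This gives

$$
2(\psi_n-\eta*\psi_n)=\nu_ab_a\,\eta+o(1).
$$

The error is locally uniform outside the set $\{z:T_n(a+sz)=a\}$, which has measure $O(1/k)$. Hence $2(\psi-\eta*\psi)=\varrho\eta$. Iterating, for every $j$,

$$
\psi=\frac\varrho2\sum_{i=1}^j\eta^{*i}+\eta^{*j}*\psi.
$$

The Fourier transform of $\eta$ lies in $L^2$. Its modulus is at most $e^{-|\omega|^2/C}$ near the origin and at most $1-1/C$ elsewhere. So $\|\eta^{*j}\|_\infty\le Cj^{-d/2}$, and $K<\infty$. Since $\|\eta^{*j}\|_1=1$, we also get $\|\eta^{*j}\|_t\to0$ for every $t>1$. By Hölder's inequality, $\eta^{*j}*\psi\to0$ uniformly.

Therefore $\int\eta\psi=K\varrho$. Finally, $\alpha kM_a=\int\eta\psi_n+o(1)$ by (2). ∎

*Proof of Theorem 3.* Put $\xi_{n,a}=\sqrt k(\deg(a)-1)/\tau$. The mean of $\deg(a)$ is $1+O(1/k)$, and

$$
k\operatorname{Cov}(\deg(a),\deg(a'))=\frac{n-m}k\big(s^d\tau^2\mathbf 1_{a=a'}-s^{2d}\big)\to\tau^2\mathbf 1_{a=a'}.
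$$

Each sample point contributes $O(k^{-1/2})$ to $\xi_{n,a}$. By Lindeberg's theorem, $\xi_n$ converges in law to a standard Gaussian vector $\xi$.

The number $c_*$ lies between the mean and the midrange of $g$, so $\min g<c_*<\max g$. Hence on each of $\mathcal O_\pm$ the numbers $b_a$ have a common value, which has a non-zero limit. By (11), $\nu$ is supported on $\mathcal O_+\cup\mathcal O_-$ for large $n$.

(b) Here $\delta\sqrt k\to0$. For $a,a'$ in the same set $\mathcal O_\pm$, (11) gives

$$
\sqrt k\,s^2\big(E(u_n)(a)-E(u_n)(a')\big)=\tau b_a^2(\xi_{n,a}-\xi_{n,a'})+o(1).
$$

The coordinates of $\xi$ are almost surely distinct. So, with probability tending to one, $\nu$ is supported on $\{a_+,a_-\}$. This pair is asymptotically uniform because the coordinates of $\xi$ are i.i.d. The formula for $q_n$ follows from (12) and $\sum_aq_{n,a}=0$.

(a) Here $\alpha\to0$, so $c_*$ is the midrange and $b_a\to\pm(\max g-\min g)/2$ on $\mathcal O_\pm$. By (12) and $\sum_aq_{n,a}=0$, we have $\nu(\mathcal O_\pm)\to1/2$. Lemma 7 and (11) give

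$$
\alpha k\big(s^2E(u_n)(a)-b_a^2\big)=b_a^2\big(\tau\alpha\sqrt k\,\xi_{n,a}-2K\nu_a\big)+o(1).
$$

If $\nu_a>0$, then $a$ maximizes $E(u_n)$. Thus for $a,a'$ in the same set $\mathcal O_\pm$, almost surely,

$$
\nu_a\Big[\big(\tau\alpha\sqrt k\,\xi_{n,a'}-2K\nu_{a'}\big)-\big(\tau\alpha\sqrt k\,\xi_{n,a}-2K\nu_a\big)\Big]_+\to0.
$$

The pairs $(\xi_n,2\nu|_{\mathcal O_\pm})$ are tight. In any limit in law $(\xi,\pi)$, the vector $\pi$ is a probability vector on $\mathcal O_\pm$, supported where $\gamma\tau\xi_a/K-\pi_a$ is maximal. This is the optimality condition for the Euclidean projection of $\gamma\tau\xi/K$ onto the simplex. So $\pi=\pi^\pm$, jointly for the two signs, and (12) finishes the proof. ∎

For binary labels, the theorems describe the classifier $\operatorname{sgn}(u_n-c_n)$.

**Corollary 1.** *Assume (A1)–(A4), let $g$ take the values $\pm1$, and let $\alpha n\to\infty$. Suppose that $\alpha\sqrt k\to0$ or $\alpha\to\infty$, and put*

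$$
\Psi=\frac1{|\mathcal O_+|}\sum_{a\in\mathcal O_+}G(\cdot,a)-\frac1{|\mathcal O_-|}\sum_{a\in\mathcal O_-}G(\cdot,a).
$$

*Then the volume of the set where $\hat u_n-c_n$ and $\Psi$ have different signs tends to zero in probability. If instead $k^{-1/2}\ll\alpha\ll1$, the same holds with $\Psi=G(\cdot,a_+)-G(\cdot,a_-)$.*

*Proof.* Pass to a subsequence in one of the three regimes. In the first case the limit $q$ is constant on each class. This follows from the permutation symmetry of $N$ when $N^2$ is differentiable, and otherwise from Theorem 3(a) with $\gamma=0$. Since $\sum q_a=0$ and $q\cdot g>0$, the function $\sum q_aG(\cdot,a)$ is a positive multiple of $\Psi$. In the second case use Theorem 3(b).

Each possible $\Psi$ is harmonic and non-constant on the connected set $\Omega\setminus\mathcal O$, so its zero set is null. Now apply Theorem 2. ∎

## 5 Conclusion and future work

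Under (A1)–(A4), the IL minimizer flattens when $\alpha n\to\infty$, and not when $\alpha n$ is bounded. After flattening, the labels act through a Poisson equation whose sources we have identified. For binary labels, the centered classifier asymptotically agrees with continuum Poisson learning when $1/n\ll\alpha\ll k^{-1/2}$ and when $\alpha\gg1$. In the range $k^{-1/2}\ll\alpha\ll1$ it discards all but two labels.

We have not treated $d=2$, where capacities are logarithmic, or exponents $p\ne2$. Manifolds, nearest-neighbour graphs, growing label sets and rates of convergence are also left open.

## 6 Appendix

### 6.1 Capacity of a point under a slope constraint

**Proposition 1.** *Let $h,L>0$. If $0\le\psi\le L$ on $(0,\infty)$ and $\int_0^\infty\psi\ge h$, then*

$$
d\omega_d\int_0^\infty\psi^2r^{d-1}dr\ge\kappa_dh^dL^{2-d}.
$$

*Conversely, for every $\epsilon>0$ there is $\phi\in C_c^1(\mathbb R^d)$ with $\phi(0)=h$, $\|\nabla\phi\|_\infty\le L+\epsilon$ and $\int|\nabla\phi|^2\le\kappa_dh^dL^{2-d}+\epsilon$.*

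*Proof.* Let $R=(d-2)h/((d-1)L)$ and $\psi_*(r)=L\min\{1,(R/r)^{d-1}\}$. Direct integration gives $\int\psi_*=h$ and $d\omega_d\int\psi_*^2r^{d-1}dr=\kappa_dh^dL^{2-d}$. Pointwise,

$$
(\psi^2-\psi_*^2)r^{d-1}\ge2\psi_*r^{d-1}(\psi-\psi_*)\ge2LR^{d-1}(\psi-\psi_*).
$$

The last step is an equality for $r\ge R$, and uses $\psi\le L=\psi_*$ for $r<R$. Integration proves the inequality.

For the converse, start from $z\mapsto\int_{|z|}^\infty\psi_*$. Subtract a small constant, take the positive part, mollify, and multiply by a constant close to one. ∎

### 6.2 The cell problem of Regime II

**Proposition 2.** *In Regime II, $N$ is a norm, $N^2$ is differentiable, and $c\mapsto N(g-c)$ has a unique minimizer.*

*Proof.* The function $\mathcal J^{1/2}$ is a seminorm in $(h,v)$, so $N$ is a seminorm. The proof of (6), carried out on $\mathbb R^d$ with $s=1$, gives

$$
\int\eta v^2\le C\int e(v)\qquad(v\in C_c(\mathbb R^d)).\tag{16}
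$$

Hence $|h_a|^2\le C\mathcal J(h,v)$, and $N$ is a norm.

*Differentiability.* Take $\phi\in C_c^\infty$ equal to one on the unit ball, and let $\phi_R=\phi(\cdot/R)$ for $R\ge1$. For $t>0$, replace $(h_a,v_a)$ by $(h_a\pm t,v_a\pm t\phi_R)$. The term $\int\eta(h_a-v_a)^2$ does not change, and $\|e(v_a)\|_\infty^{1/2}$ grows by at most $Ct/R$. When the two signs are added, the terms of $\int e$ that are linear in $t$ cancel. Taking the infimum over $v$ gives

$$
N(h+t\mathbf 1_a)^2+N(h-t\mathbf 1_a)^2-2N(h)^2\le CtN(h)/R+C_Rt^2.
$$

Divide by $t$, and let $t\to0$ and then $R\to\infty$. The two one-sided partial derivatives of $N^2$ agree. A convex function with all partial derivatives is differentiable.

*Uniqueness.* Suppose that $c\ne c'$ both attain $A=\min_cN(g-c)^2$, which is positive. Choose $v,v'$ with $\mathcal J(g-c,v)\le A+\epsilon$ and $\mathcal J(g-c',v')\le A+\epsilon$. Let $c''$ and $v''$ be the midpoints, and let $M$ be the average of the two maximum terms.

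By convexity and the parallelogram law,

$$
A\le\mathcal J(g-c'',v'')\le A+\epsilon-\frac\beta4\sum_a\int e(v_a-v_a').
$$

So (16) gives $\int\eta(v_a-v_a')^2\le C\epsilon$. For small $\epsilon$, the parallelogram law then yields, for every $a$,

$$
\int\eta\,(g_a-c''-v_a'')^2\le M-\frac14\int\eta\,(c-c'+v_a-v_a')^2\le M-\frac{(c-c')^2}8.
$$

Both $M$ and $\int\eta(v_a'')^2$ are bounded independently of $\epsilon$. So there is $t\in(0,1)$, independent of $\epsilon$, such that replacing $v''$ by $(1-t)v''$ leaves the left side at most $(1-t)^2M$. All other terms of $\mathcal J$ are multiplied by $(1-t)^2$. Hence $A\le(1-t)^2(A+\epsilon)$, which is false for small $\epsilon$. ∎
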